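# Greedy Modality Selection via Exact Subadditivity

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2024) proved that if modalities are independent given the label up to an error $\epsilon$, then $p$ greedy steps collect at least a fraction $1-e^{-p/q}$ of the information in the best $q$ modalities, less $q\epsilon$. We give a shorter proof that uses only the chain rule and the non-negativity of mutual information. Its one observation is that conditional information *plus $\epsilon$* is exactly subadditive, so no error has to be carried through the analysis. The proof yields a slightly stronger bound, which is attained by a multi-class example. We also derive the companion guarantee for regression directly.

**Keywords:** Modality Selection, Mutual Information, Greedy Algorithm, Subadditivity

## 1. Introduction

A learner with many sources of data, such as cameras, microphones and other sensors, can often afford only a few of them. Searching over all subsets is expensive, so it is natural to add one modality at a time, always taking the one that reveals the most about the target. This raises a basic question: *how much information can the greedy choice lose against the best subset of a given size?*

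The main theorem of He et al. (2024, Theorem 4.1), which first appeared in Cheng et al. (2022), answers this question when any two disjoint groups of modalities share at most $\epsilon$ information given the label $Y$. It states that the set $S_p$ chosen in $p$ steps satisfies

$$I(S_p;Y)\ \ge\ (1-e^{-p/q})\max_{|S|\le q}I(S;Y)-q\epsilon. \tag{1}$$

Their proof first establishes diminishing returns up to an error, by expanding two marginal gains and comparing the terms. It then repeats the analysis of Nemhauser et al. (1978), carrying the error through a telescoping sum, an inhomogeneous recurrence and a geometric series.

In this paper, we put the error into the function instead. For any set $A$ of modalities already chosen, $I(\,\cdot\,;Y\mid A)+\epsilon$ is exactly subadditive. This takes one chain of inequalities to check. Applied to an optimal set, it says that each greedy step closes at least a $1/q$ fraction of the gap to a fixed level, and (1) follows.

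We keep the idea of Nemhauser et al. (1978) of comparing each greedy step with the members of an optimal set. The simplification lies in the passage from the hypothesis to that comparison, and in the removal of the error accounting. The complete argument consists of Proposition 3.1 and Theorem 4.1, whose proofs open Appendix A.

## 2. Preliminaries

This section fixes the notation, the one standard fact we use, and the algorithm.

**Notation and problem setup.** Let $V=\{X_1,\dots,X_k\}$ be the modalities and $Y$ the target. They take values in standard Borel spaces, so they may be discrete or continuous. A subset of $V$ is identified with the tuple of its members, and the empty set with a constant. Information is measured in bits. Given a utility $f$ and an integer budget $q\ge1$, we write $S^*$ for a maximizer of $f$ over sets of size at most $q$.

### 2.1 Mutual Information

Conditional mutual information is symmetric and non-negative, and it obeys the chain rule

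$$I(U;W,W'\mid Z)=I(U;W\mid Z)+I(U;W'\mid W,Z) \tag{2}$$

(Polyanskiy and Wu, 2025, Chapter 3). In particular, *neither term on the right exceeds the left side*.

### 2.2 Greedy Maximization

**Algorithm 1.** Fix $p\le k$ and start from $S_0=\emptyset$. For $i=0,\dots,p-1$, choose $X\notin S_i$ maximizing $f(S_i\cup\{X\})-f(S_i)$, and put $S_{i+1}=S_i\cup\{X\}$. Ties are broken arbitrarily.

## 3. Theoretical Framework

We use the two utilities of He et al. (2024), and record the single property of each that the analysis needs. All proofs are in Appendix A.

### 3.1 Classification

The utility is $f(S)=I(S;Y)$, the reduction in optimal cross-entropy loss from observing $S$. The label may have any finite number of classes. We use only the consequence $I(V;Y)<\infty$.

**Assumption 3.1** (He et al., 2024). *For some $\epsilon\ge0$, all disjoint $S,S'\subseteq V$ satisfy $I(S;S'\mid Y)\le\epsilon$.*

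**Subadditivity.** For $A\subseteq V$ and $S\subseteq V\setminus A$, define the shifted gain

$$\varphi_A(S):=I(S;Y\mid A)+\epsilon .$$

**Proposition 3.1.** *Under Assumption 3.1, $\varphi_A(S\cup S')\le\varphi_A(S)+\varphi_A(S')$ for all disjoint $S,S'\subseteq V\setminus A$.*

Hence the shifted gain of a non-empty set is at most the sum of the shifted gains of its members.

**Comparison to previous results.** The case $A=\emptyset$ is equivalent to Proposition 5.1 of He et al. (2024), who use it for Shapley values but not for the greedy algorithm. Subadditivity under every conditioning is itself a form of submodularity. It is the convenient form here, because $A$ stays fixed and no error term appears.

### 3.2 Regression

The target is real and square-integrable, and the utility is $f(S)=\mathrm{Var}(\mathbb E[Y\mid S])$.

**Assumption 3.2** (He et al., 2024). *A feature vector $\Phi(V)=(\Phi_1(X_1),\dots,\Phi_k(X_k))\in\mathbb R^k$ has law $\mathcal N(\mu,\Sigma)$, and $\mathbb E[Y\mid\Phi(V)]$ is an affine function of it.*

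Write $\Sigma=Q^\top\Lambda Q$ with $Q$ orthogonal and $\Lambda$ diagonal. As in their work, selection is made among the coordinates $Z_1,\dots,Z_k$ of $V'=Q\Phi(V)$.

**Additivity.** The next fact is part of their Proposition 5.5. We include a direct proof.

**Proposition 3.2.** *Under Assumption 3.2, there are weights $w_j\ge0$ such that $\mathrm{Var}(\mathbb E[Y\mid S])=\sum_{Z_j\in S}w_j$ for all $S\subseteq V'$.*

## 4. Modality Selection via Subadditivity

We now state the guarantees for Algorithm 1 in the two settings.

### 4.1 Classification

**Theorem 4.1.** *Under Assumption 3.1, the output of Algorithm 1 satisfies*

$$I(S_p;Y)\ \ge\ \Big(1-\big(1-\tfrac1q\big)^p\Big)\big(I(S^*;Y)-(q-1)\epsilon\big)\ \ge\ (1-e^{-p/q})\,I(S^*;Y)-q\epsilon. \tag{3}$$

The outer inequality is (1), under the same hypothesis. Since the optimal cross-entropy loss on $S$ is $H(Y)-I(S;Y)$, the greedy set loses at most $e^{-p/q}I(S^*;Y)+(q-1)\epsilon$ against $S^*$.

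The next result is not needed for the theorem. It shows that the short argument gives nothing away.

**Proposition 4.1.** *Let $p,q\ge1$ and $\epsilon\ge0$ be integers, and let $m\ge0$ be real. There are finite-valued $V$ and $Y$ satisfying Assumption 3.1, with $I(S^*;Y)=m+(q-1)\epsilon$, on which some run of Algorithm 1 attains the first bound in (3).*

The example uses many classes. We make no claim of sharpness for binary labels.

### 4.2 Regression

By Proposition 3.2, the greedy algorithm merely sorts the weights. This gives Theorem 4.2 of He et al. (2024) without the theorem of Nemhauser et al. (1978).

**Theorem 4.2.** *Under Assumption 3.2, the output of Algorithm 1 on $V'$ is optimal among sets of size $p$, and*

$$f(S_p)\ \ge\ \min\{1,p/q\}\,f(S^*)\ \ge\ (1-e^{-p/q})\,f(S^*).$$

**Remark.** The two proofs of (1) compare as follows.

| Step | He et al. (2024) | This paper |
|---|---|---|
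| Using the hypothesis | Expand the gains at two nested sets into three terms each, and compare them | Expand one quantity, $I(S';Y,S\mid A)$ |
| Comparing with $S^*$ | Enumerate $S^*$ and telescope over growing conditioning sets, with an error in each term | Split $S^*\setminus S_i$ into singletons under one subadditive function |
| Iterating | Unroll an inhomogeneous recurrence, then sum and bound a geometric series | Multiply by $1-1/q$ at each step |
| Additive loss | $q\epsilon$ | $(1-(1-1/q)^p)(q-1)\epsilon$, attained |

## 5. Related Work

**Modality Selection.** The setting, the assumptions and the bound (1) are due to Cheng et al. (2022) and He et al. (2024). For $\epsilon=0$ and discrete variables, Krause and Guestrin (2005) show by an entropy decomposition that information gain is submodular, and then invoke Nemhauser et al. (1978). Liu and Jiang (2026) also pass through submodularity for conditionally independent views. Our proof uses no entropies of the modalities, invokes no greedy theorem, and needs just one extra estimate to allow $\epsilon>0$.

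**Submodular Optimization.** The contraction of the optimality gap is due to Nemhauser et al. (1978). See Krause and Golovin (2014) and Alexanderian (2025) for expositions, and Chakrabarty and Cote (2023) for a proof by dual fitting. Krause and Cevher (2010) use diminishing returns with an additive error. Zhou and Spanos (2016) measure the difference between a joint gain and the sum of the single gains. Ajayi et al. (2019) give tight greedy bounds for general set functions in terms of such defects, so we claim no novelty for the shape of (3). Absorbing a defect in subadditivity by adding a constant is folklore, familiar from applications of Fekete's lemma.

**Information Theory.** Bounding $I(U;W'\mid W)$ by $I(U;W,W')$ is a routine step in converse coding theorems. The example in Proposition 4.1 combines three known devices: the classical worst case for greedy coverage (see Hochbaum and Pathria, 1998), the encoding of coverage as information (Krause and Guestrin, 2005), and a reused one-time pad (see Shannon, 1949).

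## 6. Conclusion

Under approximate conditional independence, the information gain becomes exactly subadditive once $\epsilon$ is added to it. The greedy guarantee for modality selection follows from one application of this fact per step, with constants that are attained. In the regression setting, the guarantee reduces to sorting.

## Appendix A. Proofs for Main Text

### A.1 The Main Theorem

**Proposition 3.1.** *Under Assumption 3.1, $\varphi_A(S\cup S')\le\varphi_A(S)+\varphi_A(S')$ for all disjoint $S,S'\subseteq V\setminus A$.*

**Proof** By (2),

$$\varphi_A(S\cup S')-\varphi_A(S)=I(S';Y\mid S,A)\le I(S';Y,S\mid A)=I(S';Y\mid A)+I(S';S\mid A,Y).$$

The last term is at most $I(S';A\cup S\mid Y)\le\epsilon$, by (2) and Assumption 3.1. ∎

**Theorem 4.1.** *Under Assumption 3.1, the output of Algorithm 1 satisfies (3).*

**Proof** Let $u_i=I(S_i;Y)$ and fix $i<p$. By the greedy rule, $\varphi_{S_i}$ is at most $u_{i+1}-u_i+\epsilon$ on every singleton, and also on $\emptyset$. Hence

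$$I(S^*;Y)-u_i+\epsilon\ \le\ \varphi_{S_i}(S^*\setminus S_i)\ \le\ q\,(u_{i+1}-u_i+\epsilon),$$

where the first inequality is $I(S^*;Y)\le I(S^*\cup S_i;Y)$ and the second is subadditivity. With $M=I(S^*;Y)-(q-1)\epsilon$, this reads

$$M-u_{i+1}\le(1-1/q)(M-u_i).$$

Since $u_0=0$, we get $M-u_p\le(1-1/q)^pM$, the first bound in (3). The second follows from $1-e^{-p/q}\le1-(1-1/q)^p\le1$. ∎

### A.2 Sharpness and Regression

**Proposition 4.1.** *For integers $p,q\ge1$, $\epsilon\ge0$ and real $m\ge0$, the first bound in (3) is attained on a finite instance with $I(S^*;Y)=m+(q-1)\epsilon$.*

**Proof** Put $\rho=1-1/q$, with $\rho^0=1$. Take an array $W$ of independent finite-valued variables $W_{ij}$, for $0\le i\le p$ and $1\le j\le q$, with

$$H(W_{ij})=m\rho^i/q^2\quad(i<p),\qquad H(W_{pj})=m\rho^p/q .$$

Then row $i<p$ has entropy $m\rho^i/q$, and so does the part of any one column lying in rows $i,\dots,p$. In particular $H(W)=m$.

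Let $K,U_1,\dots,U_q$ be uniform $\epsilon$-bit strings, independent of each other and of $W$. Set $Y=(W,U_1,\dots,U_q)$. The modalities are

$$R_i=\text{row } i\text{ of }W\quad(0\le i<p),\qquad C_j=(\text{column } j\text{ of }W,\ U_j\oplus K)\quad(1\le j\le q).$$

Given $Y$, every modality is a function of $K$. Thus $I(S;S'\mid Y)\le H(K)=\epsilon$, and Assumption 3.1 holds.

Suppose $S$ contains $t$ of the $C_j$, and let $h(S)$ be the total entropy of the entries of $W$ that it covers. The strings $U_j\oplus K$ are uniform and independent of each other and of $W$, so $H(S)=h(S)+t\epsilon$. Also $H(S\mid Y)=\min\{t,1\}\,\epsilon$. Therefore

$$I(S;Y)=h(S)+\max\{t-1,0\}\,\epsilon .$$

This is largest at $\{C_1,\dots,C_q\}$, where it equals $m+(q-1)\epsilon$.

Once $R_0,\dots,R_{i-1}$ have been chosen, $R_i$ and each $C_j$ have gain $m\rho^i/q$, and later rows have no larger gain. The algorithm may therefore choose $R_0,\dots,R_{p-1}$, obtaining $\sum_{i<p}m\rho^i/q=(1-\rho^p)m$. ∎

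**Proposition 3.2.** *Under Assumption 3.2, there are weights $w_j\ge0$ such that $\mathrm{Var}(\mathbb E[Y\mid S])=\sum_{Z_j\in S}w_j$ for all $S\subseteq V'$.*

**Proof** The $Z_j$ are jointly Gaussian with diagonal covariance $\Lambda$, hence independent. Since $Q$ is invertible, $\mathbb E[Y\mid V']=a+\sum_ja_jZ_j$ for some constants. Conditioning on $S$ replaces each $Z_j\notin S$ by its mean, so $\mathrm{Var}(\mathbb E[Y\mid S])=\sum_{Z_j\in S}a_j^2\Lambda_{jj}$. ∎

**Theorem 4.2.** *Under Assumption 3.2, $S_p$ is optimal among sets of size $p$, and $f(S_p)\ge\min\{1,p/q\}f(S^*)\ge(1-e^{-p/q})f(S^*)$.*

**Proof** By Proposition 3.2, the algorithm takes the $p$ largest weights. If $p\ge|S^*|$, their sum is at least $f(S^*)$. If $1\le p<|S^*|$, their average is at least the average weight in $S^*$, and so at least $f(S^*)/q$. The case $p=0$ is trivial. Finally, $\min\{1,x\}\ge1-e^{-x}$. ∎

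## References

Temitayo Ajayi, Taewoo Lee, and Andrew J. Schaefer. Approximate submodularity and its implications in discrete optimization. *arXiv preprint arXiv:1901.09209*, 2019.

Alen Alexanderian. A brief note on submodular optimization. *arXiv preprint arXiv:2510.17610*, 2025.

Deeparnab Chakrabarty and Luc Cote. A primal-dual analysis of monotone submodular maximization. *arXiv preprint arXiv:2311.07808*, 2023.

Runxiang Cheng, Gargi Balasubramaniam, Yifei He, Yao-Hung Hubert Tsai, and Han Zhao. Greedy modality selection via approximate submodular maximization. In *Uncertainty in Artificial Intelligence*, 2022.

Yifei He, Runxiang Cheng, Gargi Balasubramaniam, Yao-Hung Hubert Tsai, and Han Zhao. Efficient modality selection in multimodal learning. *Journal of Machine Learning Research*, 2024.

Dorit S. Hochbaum and Anu Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics*, 1998.

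Andreas Krause and Volkan Cevher. Submodular dictionary selection for sparse representation. In *International Conference on Machine Learning*, 2010.

Andreas Krause and Daniel Golovin. Submodular function maximization. In *Tractability*, 2014.

Andreas Krause and Carlos Guestrin. Near-optimal nonmyopic value of information in graphical models. In *Uncertainty in Artificial Intelligence*, 2005.

Yibo Liu and Bowen Jiang. When more foundation models means less: Diagnosing and addressing multi-view fusion failure. *arXiv preprint arXiv:2608.17490*, 2026.

George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 1978.

Yury Polyanskiy and Yihong Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

Claude E. Shannon. Communication theory of secrecy systems. *Bell System Technical Journal*, 1949.

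Yuxun Zhou and Costas J. Spanos. Causal meets submodular: Subset selection with directed information. *Advances in Neural Information Processing Systems*, 2016.
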